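# A single coupled constraint makes the central path of a linear minmax problem PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cipolla, Stein, and Zemkoho introduced a central path for convex-concave quadratic minmax problems, together with a single loop interior point method that follows it. The method is polynomial when the inner feasible set does not depend on the outer variable. We show that one coupled constraint changes this completely, even for a linear objective function. First, it is PSPACE-complete to decide whether a given coordinate of the limit of the central path is positive. This holds even if the path is analytic, has no turning points, consists of global solutions of the barrier problems, and ends at a non-degenerate global solution. Second, we prove unconditionally that path following in a wide neighborhood can need exponentially many iterations, on instances of polynomial bit size. Both results concern a class of problems whose stationary points can be computed in polynomial time by other means.

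## 1. Introduction.

We study the minmax problem
$$
\min_{x\in X}\ \max_{y\in Y(x)} f(x,y), \tag{P}
$$
where $f$ is a convex-concave quadratic function and
$$
X=\{x\in\mathbb R^n: A_Ox=b_O,\ x\ge0\},\qquad Y(x)=\{y\in\mathbb R^m: A_Ix+B_Iy=b_I,\ y\ge 0\}.
$$
All data are rational, and the inner maximum is assumed to be attained for each $x\in X$. We call (P) *linear* if $f$ is affine. A *coupled constraint* is an inner equation whose row in $A_I$ is nonzero.

Cipolla, Stein, and Zemkoho [9] replace $f$ by the barrier function
$$
f_\mu(x,y)=f(x,y)-\mu\sum_i\log x_i+\mu\sum_j\log y_j .
$$
We denote the resulting minmax problem by $(P_\mu)$. With $z=(x,y)$, $s=(s_O,s_I)$, and $v=(z,\lambda,s)$, its stationarity conditions are
$$
\begin{aligned}
\nabla_xf+A_O^\top\lambda_O+A_I^\top\lambda_I-s_O&=0, & A_Ox&=b_O,\\
\nabla_yf+B_I^\top\lambda_I+s_I&=0, & A_Ix+B_Iy&=b_I,\\
z\circ s&=\mu e, & z,s&\ge0 .
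\end{aligned}\tag{1.1}
$$
Here $\circ$ is the componentwise product and $e$ is the all-ones vector. The solutions with $\mu>0$ form the *central path*, and those with $\mu=0$ are the *stationary points* of (P). The Jacobian of the equations with respect to $v$ is the *Newton matrix*. A stationary point is *non-degenerate* if its Newton matrix is non-singular.

The method of [9] takes damped Newton steps for (1.1) while reducing $\mu$. For $A_I=0$ it needs $O((n+m)^2|\log\varepsilon|)$ iterations to reach accuracy $\varepsilon$. For $A_I\ne0$, the analysis in [9] is confined to a neighborhood of a non-degenerate stationary point.

One could hope that the global theory survives if there are few coupled constraints and the path has no singularities. The following definition describes the most favorable situation.

**Definition 1.1.** An instance of (P), given together with a rational number $\mu_1>0$, is *regular* if there is a continuous curve $v(\mu)$, $\mu\in[0,\infty)$, such that

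- (a) for each $\mu\ge0$, the point $v(\mu)$ solves (1.1) and its Newton matrix is non-singular;
- (b) for $\mu\ge\mu_1$, the system (1.1) has no other solution.

By the implicit function theorem, this curve is unique and analytic. We call $v(0)$ the *limit of the central path*.

### 1.1. Related work.

Solving (P) globally is NP-hard [18]. For quadratic minimization, global optimization is NP-hard with one negative eigenvalue [16], and computing a KKT point is CLS-complete [11]. Kontogiannis, Pagourtzis, and Panageas [14] recently proved CLS-completeness with two negative eigenvalues. They also showed that, with at most one negative eigenvalue, a local minimizer of a quadratic function bounded below on a rational polyhedron is computable in polynomial time [14, Theorem 5.1].

The latter result applies to (P). In [9, Subsection 2.1], the inner problem is dualized. This gives a quadratic program with the same optimal value, whose KKT points yield stationary points of (P). Its only nonconvex term is $\lambda_I^\top A_Ix$. Hence, *with one coupled constraint and a finite optimal value, a stationary point of (P) can be computed in polynomial time.*

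Computing the particular solution selected by an algorithm can be much harder than computing some solution. The closest earlier work is that of Goldberg, Papadimitriou, and Savani [13], who proved PSPACE-completeness for homotopy methods for fixed points and Nash equilibria. There the underlying search problems are themselves PPAD-hard, and the paths may reverse direction. For the simplex method, PSPACE-completeness was proved in [1, 12].

For linear programming, exponential lower bounds on the number of interior point iterations are given in [2, 3]. Those instances necessarily have exponential bit size, since the methods are polynomial in it.

We use several known ideas. Geometrically graded weights for simulating circuits, and exact piecewise linear interpolation by circuits, appear in [11], where the former is attributed to Krentel. Evaluating formulas by narrow reversible programs goes back to [5, 6]; see [4] for planar versions. Subtracting an optimal value function is standard in bilevel optimization [20]. In Section 4 we use the folding approximation of a parabola [7, 19], steer the path with many barrier terms as in [10], and count line segments as in [2].

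### 1.2. Main contributions.

We answer two questions left open by the local analysis in [9].

- (Q1) How hard is it to determine where the central path of a coupled problem ends?
- (Q2) Does the polynomial iteration bound extend to a small number of coupled constraints?

For (Q1), Theorem 3.4 shows that the problem is PSPACE-complete for regular *linear* instances with *one* coupled constraint. Deleting this constraint leaves two independent linear programs, so the threshold is sharp. Corollary 3.5 gives the same conclusion for the classical barrier trajectory of a quadratic program with one negative eigenvalue.

The difficulty is that the two players share a single real number $u$, and $\mu$ acts only through the slowly varying central paths of two linear programs. There are no further coordinates in which to keep a clock or the state of a machine. We therefore let $u$ count the steps of a computation that has only polynomially many states. The state is recorded by which zero of a polynomial in $\mu^2$ the path is following.

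For (Q2), the answer is negative without any complexity assumption. Theorem 4.1 gives linear instances with one coupled constraint on which path following needs $2^{\Omega(n+m)}$ iterations, although (1.1) has exactly one solution for every $\mu>0$.

### 1.3. Organization of the paper.

Section 2 associates a linear minmax problem with a circuit and identifies its central path. Section 3 constructs a circuit from a quantified Boolean formula and answers (Q1). Section 4 answers (Q2), and Section 5 concludes. An interpolation lemma is proved in Appendix A.

## 2. Linear minmax problems built from circuits.

We describe feasible sets by inequalities in auxiliary coordinates, which the slacks determine uniquely. To obtain the form (P), take the outer and inner slacks as $x$ and $y$, and take a basis of their affine relations as equations.

The two gradient equations in (1.1) then say that $f-s_O^\top x+s_I^\top y$ has zero gradient in the auxiliary coordinates, and they determine $\lambda$ uniquely. For $\mu>0$, the solutions of (1.1) correspond to the critical points of $f_\mu$ in these coordinates. Eliminating $s_i=\mu/z_i$ shows that the Newton matrix is non-singular exactly when the Hessian of $f_\mu$ in these coordinates is.

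In Sections 2 and 3 and Appendix A, $O(\cdot)$ hides a factor that is computable in polynomial time from the objects fixed so far. This factor may be exponentially large. It does not depend on the variables or on parameters chosen later. Consequently, each "sufficiently small" parameter can be chosen with polynomially many bits.

### 2.1. Circuits and their linear programs.

**Definition 2.1.** A *circuit* has an input $u\in\mathbb R$ and *gates* $a_1,\dots,a_G$. Gate $i$ has a *level* $\kappa_i\in\{0,\dots,G\}$ and an *argument* $\ell_i$. The argument is a rational affine function of $u$ and of the gates of level greater than $\kappa_i$. We always take $\ell_1=u-\frac12$.

A *signal* is a rational affine function of $(u,a)$. One signal $C$ is the *output*. The *exact values* of the signals are obtained by setting $a_i=|\ell_i|$ for all $i$.

When describing a circuit, we write $|g|$ for a gate with argument $g$. A *bracket* is a signal
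$$
[g,h]=\tfrac12\big(|g+h|-|g-h|\big)
$$
whose two gates have the same level. Its exact value is symmetric in $g$ and $h$, and equals $\operatorname{sgn}(g)\,h$ when $|g|\ge|h|$.

Fix a circuit and then a sufficiently small $\delta>0$. Put
$$
\Pi(u)=\{a: a_i\ge\pm\ell_i(u,a)\text{ for all }i\},\qquad K(a)=\sum_i\delta^{-\kappa_i}a_i,
$$
$$
\Phi_\mu(u,a)=K(a)-\mu\sum_i\log(a_i^2-\ell_i^2).
$$
For $\mu>0$ and $|\theta|\le\delta$, all gates have positive coefficients in $K+\theta C$, and $a\ge0$ on $\Pi(u)$. Thus $\Phi_\mu+\theta C$ has a unique minimizer $a_\mu^\theta(u)$ in the interior of $\Pi(u)$, depending smoothly on $(u,\mu,\theta)$.

The values of the signals at this minimizer are their *smoothed values*. We write $C_\mu^\theta(u)$ for the smoothed output, $C_\mu=C_\mu^0$, and $C_0$ for the exact output. A prime denotes differentiation in $u$.

**Lemma 2.2.** *For all $u\in\mathbb R$, $\mu>0$, and $|\theta|\le\delta$, the smoothed values have the following properties.*

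- *(a) We have $a_i=\rho_i+\sqrt{\ell_i^2+\rho_i^2}$, where $\rho_i=\mu\delta^{\kappa_i}(1+O(\delta))$. If $\kappa_i=0$ and $\theta=0$, then $\rho_i=\mu$.*
- *(b) A signal involving only $u$ and gates of level at least $k$ is within $O(\mu\delta^k)$ of its exact value.*
- *(c) We have $a_i'=O(1)$ and $a_i'=\xi_i\ell_i'+O(\delta)$, where $\xi_i=\ell_i/\sqrt{\ell_i^2+\rho_i^2}$.*
- *(d) A bracket of level $k$ satisfies*
$$
\big|[g,h]'\big|\le|h'|+O\Big(\delta+\frac{|h|}{\mu\delta^k}\Big).
$$

*Proof.* Define $\rho_i$ and $\nu_i$ by
$$
\frac1{\rho_i}=\frac1{a_i-\ell_i}+\frac1{a_i+\ell_i},\qquad \nu_i=\frac1{a_i-\ell_i}-\frac1{a_i+\ell_i}.
$$
Then $a_i^2-\ell_i^2=2a_i\rho_i$, which gives the formula for $a_i$. Let $B_{ji}$ be the coefficient of $a_i$ in $\ell_j$. Stationarity in $a_i$ reads
$$
\frac\mu{\rho_i}=\delta^{-\kappa_i}+\theta\frac{\partial C}{\partial a_i}+\mu\sum_{j:\ \kappa_j<\kappa_i}B_{ji}\nu_j. \tag{2.1}
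$$
Since $|\nu_j|\le1/\rho_j$, induction on the level proves (a). Part (b) follows by propagating the errors $0\le a_i-|\ell_i|\le2\rho_i$ through the circuit.

Let $M=1+\max_j|a_j'|$. Both slacks $a_j\pm\ell_j$ are at least $\rho_j$, so $\nu_j'=O(M/\rho_j^2)$. Differentiating (2.1) and using (a) gives $\rho_i'=O(\delta^2M)$. Hence
$$
a_i'=\xi_i\ell_i'+O(\delta^2M).
$$
As $|\xi_i|\le1$, propagation through the circuit gives $M\le O(1)+O(\delta^2M)$. Thus $M=O(1)$, which proves (c).

Finally, let $\xi_\pm$ and $\rho_\pm$ belong to the two gates of a bracket. By (c),
$$
[g,h]'=\tfrac12(\xi_+-\xi_-)g'+\tfrac12(\xi_++\xi_-)h'+O(\delta).
$$
The function $\xi=\ell/\sqrt{\ell^2+\rho^2}$ satisfies $|\partial_\ell\xi|\le1/\rho$ and $|\rho\,\partial_\rho\xi|\le1$. Therefore $|\xi_+-\xi_-|\le2|h|/\rho_++|\log(\rho_+/\rho_-)|$, and (d) follows from (a). ∎

### 2.2. The minmax problem of a circuit.

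We give each player a copy of the linear program:
$$
\min_{\substack{u\in\mathbb R,\ \tilde a\in\Pi(u)\\ \omega\ge\pm C(u,\tilde a)}}\ \ \max_{a\in\Pi(u)}\quad \delta\omega+K(\tilde a)-K(a). \tag{2.2}
$$
Let $x_1,x_2=\tilde a_1\pm(u-\frac12)$ and $y_1,y_2=a_1\pm(u-\frac12)$ be the slacks of the first gate. The inner relations can be written using $\frac12(y_1-y_2+1)$ in place of $u$. Thus (2.2) is a linear instance of (P) whose only coupled constraint is
$$
x_1-x_2=y_1-y_2 .
$$
Its inner problem is feasible and bounded for every $u$.

**Proposition 2.3.** *Suppose that a number $\mu_1>0$ and a continuous function $u(\mu)$, $\mu\ge0$, satisfy the following conditions:*

- *(i) no argument has exact value zero at $u(0)$;*
- *(ii) $C_\mu(u(\mu))=0$ and $C_\mu'(u(\mu))>0$ for all $\mu\ge0$;*
- *(iii) $(C_\mu^\theta)'>0$ on $\mathbb R$ whenever $\mu\ge\mu_1$ and $|\theta|\le\delta$.*

*Then (2.2) is regular, and $x_1(0)=\max\{0,2u(0)-1\}$. Moreover, $x(\mu)$ is a global solution of $(P_\mu)$ for each $\mu>0$, and $x(0)$ is a global solution of (P).*

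*Proof.* For $\mu>0$, the barrier function is
$$
f_\mu=\Phi_\mu(u,\tilde a)-\Phi_\mu(u,a)+\delta\omega-\mu\log\big(\omega^2-C(u,\tilde a)^2\big).
$$
Introduce the additional unknown $\theta=2\mu C/(\omega^2-C^2)$. Stationarity in $\omega$ gives $\theta=\delta C/\omega$, so $|\theta|<\delta$. Stationarity in $a$ and $\tilde a$ means that $a=a_\mu^0(u)$ and $\tilde a=a_\mu^\theta(u)$.

Let $V(u,\theta)=\min_a(\Phi_\mu+\theta C)$. Then $\partial_\theta V=C_\mu^\theta(u)$, and stationarity in $u$ says that $\partial_uV(u,\theta)=\partial_uV(u,0)$. The critical points are therefore described by
$$
\int_0^\theta(C_\mu^\vartheta)'(u)\,d\vartheta=0,\qquad \theta\omega=\delta C_\mu^\theta(u),\qquad \delta\big(\omega^2-C_\mu^\theta(u)^2\big)=2\mu\omega. \tag{2.3}
$$
The eliminated blocks of the Jacobian are non-singular, so this reduction preserves non-singularity.

By (ii), $(u,\theta,\omega)=(u(\mu),0,2\mu/\delta)$ solves (2.3). This defines $v(\mu)$ for $\mu>0$. The three linearized equations successively force the variations of $\theta$, $u$, and $\omega$ to vanish. Hence the Newton matrix is non-singular.

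For $\mu\ge\mu_1$, condition (iii) and the first equation of (2.3) force $\theta=0$. The second equation then forces $u=u(\mu)$. Thus there is no other solution.

Now let $\mu\to0$. By Lemma 2.2(b), $a=\tilde a$ tends to the exact gate values at $u(0)$, and $\omega\to0$. By (i), exactly one inequality of each gate is active in each copy. Both inequalities for $\omega$ are active as well. These are $2G+2$ constraints in $2G+2$ coordinates. They are linearly independent: the gate equations express the variations of $a$ and $\tilde a$ through that of $u$, and $C_0'(u(0))\neq0$.

The multipliers of the two inequalities for $\omega$ equal $\delta/2$. The two multipliers of gate $i$ sum to $\mu/\rho_i=\delta^{-\kappa_i}(1+O(\delta))$, and the one belonging to the inactive inequality tends to zero. So the multipliers are bounded, and linear independence makes their limit unique. The limit $v(0)$ is strictly complementary. Together with the $2G+2$ independent active constraints, this makes its Newton matrix non-singular.

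Finally, the inner player can always choose $a=\tilde a$. Therefore
$$
\max_a f_\mu\ \ge\ \min_{\omega>0}(\delta\omega-2\mu\log\omega),
$$
with equality at $x(\mu)$. Likewise, the inner optimal value in (2.2) is nonnegative and vanishes at $x(0)$. ∎

### 2.3. Interpolation.

Consider the grid $\{(i-\frac13)/100: i\in\mathbb Z\}$. A *cell* is the interval between consecutive grid points. A point is *safe* if its relative position in its cell lies in $(\frac14,\frac12)$. Every integer has relative position $\frac13$.

**Lemma 2.4.** *Let $J$ be a bounded rational interval, and let $\beta$ be a continuous vector-valued function that is affine on each cell. Suppose that its grid values have a given common denominator and are computable in polynomial time. Then one can construct in polynomial time gates of positive level, and a vector of signals whose exact value on $J$ is $\beta$. In any circuit containing these gates, the following hold for $u\in J$.*

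- *(a) For $\theta=0$ and $\mu=O(1)$, the smoothed vector is $\beta(u)+O(\delta)$. Its derivative is within $O(\delta)$ of a convex combination of the slope vectors of $\beta$ on cells meeting $[u-0.01,u+0.01]$.*
- *(b) If $u$ is safe, none of these gates has an argument with exact value zero.*

The proof is in Appendix A. It matters in (a) that the same convex combination serves for all components, because we will combine the components with large coefficients of opposite signs.

## 3. The limit of the central path.

Let $F$ be a closed quantified Boolean formula with $d$ variables, and let $[F]\in\{0,1\}$ be its truth value. Computing $[F]$ is PSPACE-complete [17]. We construct a circuit that satisfies Proposition 2.3 with $u(0)$ close to $[F]$.

### 3.1. Evaluating a formula on few lanes.

We first evaluate $F$ by moving a token between the *lanes* $0,\dots,d+1$. In the next lemma, $p$ is the position of the token. Each lane $l$ makes an efficiently computable report $r_l$, which is correct whenever the token is nearby.

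**Lemma 3.1.** *There are a positive integer $T$ and continuous functions $p,r_0,\dots,r_{d+1}:\mathbb R\to[0,d+1]$, integer-valued at integers and affine between them, with the following properties.*

- *(a) The number $T$ and the values of the $r_l$ at integers are computable in polynomial time.*
- *(b) The function $p$ is $1$-Lipschitz, and $p(\tau)=[F]$ for $\tau\ge T$. All the functions vanish for $\tau\le-1$.*
- *(c) If $|l-p(\tau)|<1$, then $r_l(\tau)=p(\tau)$.*

*Proof.* An instruction $(k\to k')$, with $|k-k'|=1$, moves the token to $k'$ if it is in lane $k$. It is *illegal* if the token is already in lane $k'$, and otherwise has no effect. We also allow an idle instruction.

For a word $W$ of instructions, let $W^+$ be obtained by adding one to all lane numbers. Let $W^{-1}$ be obtained by reversing the order and all arrows. If $W$ legally takes the token from $l$ to $l'$, then $W^{-1}$ legally takes it back.

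Expand $F$ into a complete binary AND/OR tree of height $d$. For each node of height $h$ we define a word on the lanes $0,\dots,h+1$ that legally takes the token from $0$ to the value of the node. For a leaf, use $(0\to1)$ if it is true and the idle instruction otherwise.

For $h\ge1$, let $W_1,W_2$ be the words of the children. Put $R=(2\to3)\cdots(h\to h+1)$, which is empty for $h=1$. Reading from left to right, use
$$
\begin{aligned}
\text{AND:}&\quad W_1\;W_2^+\;R\;W_1^{-1}\;R^{-1}\;(2\to1),\\
\text{OR:}&\quad W_1\;(1\to2)\;R\;W_2\;R^{-1}\;(W_1^+)^{-1}.
\end{aligned}
$$
The table lists the position of the token after each of the six factors.

| Node | Values of the children | Positions |
|---|---|---|
| AND | $0$, arbitrary | $0,0,0,0,0,0$ |
| AND | $1,0$ | $1,1,1,0,0,0$ |
| AND | $1,1$ | $1,2,h+1,h+1,2,1$ |
| OR | $0,0$ | $0,0,0,0,0,0$ |
| OR | $0,1$ | $0,0,0,1,1,1$ |
| OR | $1$, arbitrary | $1,2,h+1,h+1,2,1$ |

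Each factor either avoids the lane of the token, performs a legal run, or reverses one. So the word is legal. Its length is $T_h=3T_{h-1}+2h-1$, with $T_0=1$. Any specified instruction can be found in polynomial time by descending the recursion.

Number the instructions of the root word by $j=0,\dots,T_d-1$, and put $T=3T_d$. Set $r_l=0$ at negative integers and $r_l=l$ at nonnegative integers, with the following exceptions. If instruction $j$ is $(k\to k')$, put
$$
r_{k'}(3j+1)=k,\qquad r_k(3j+2)=k'.
$$
Let $p$ be the position of the token when instruction $j$ is executed at constant speed during $[3j+1,3j+2]$.

While the token moves from $k$ to $k'$, we have $r_k=r_{k'}=p$. While it rests in lane $l$, legality gives $r_l=l$: it is never in lane $k'$ just before $(k\to k')$, nor in lane $k$ just after it. This proves (c). ∎

### 3.2. From lanes to a circuit.

We now draw the trajectory of the token in a plane with coordinates $(u,t)$. The lane coordinate is $u+t$, and the time of the program is $T+1+u/100$. The factor $1/100$ makes the trajectory a graph over the $t$-axis. Put $t_0=100(T+3)$.

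**Lemma 3.2.** *There are a polynomially bounded integer $D$ and functions $\alpha_0,\dots,\alpha_D$ that satisfy the hypotheses of Lemma 2.4 and vanish for $u\le-t_0$. There is also a continuous function $\bar u$ on $[0,\infty)$ such that, with*
$$
\Gamma(u,t)=u+t-\sum_{k=0}^D\alpha_k(u)t^k,
$$
*the following hold.*

- *(a) We have $-t\le\bar u(t)\le d+1$, $\bar u(0)=[F]$, and $\bar u(t)=-t$ for $t\ge t_0$.*
- *(b) We have $|\Gamma(\bar u(t),t)|\le0.03$, and $\Gamma(\cdot,t)$ has slope at least $0.98$ on each cell contained in $[\bar u(t)-0.3,\bar u(t)+0.3]$.*
- *(c) The function $\Gamma(\cdot,0)$ has a safe zero in the cell containing $[F]$.*

*Proof.* Write $\tau(u)=T+1+u/100$ and
$$
\Gamma^0(u,t)=u+t-p(\tau(u)).
$$
Its slopes in $u$ lie in $[0.99,1.01]$. Its unique zero $\bar u(t)$ is continuous and satisfies (a).

Fix a $C^2$ piecewise polynomial $\chi$ with rational data, supported in $[-\frac23,\frac23]$, whose integer translates sum to one. Suppose that $|u-\bar u(t)|\le0.3$. Then $|u+t-p(\tau(u))|\le\frac13$. Hence $\chi(u+t-l)\ne0$ implies $|l-p(\tau(u))|<1$, and Lemma 3.1(c) gives
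$$
p(\tau(u))=\sum_{l=0}^{d+1}r_l(\tau(u))\,\chi(u+t-l). \tag{3.1}
$$

For $g\in C^2[0,1]$, the Bernstein polynomial of degree $D$ approximates $g$ in the $C^1$ norm within an absolute constant times $\|g''\|_\infty/\sqrt D$; see [15]. After rescaling and adding an affine correction, we obtain in polynomial time rational polynomials $P_l$ of polynomially bounded degree $D$ with two properties. They approximate $\chi(\cdot-l)$ and its derivative on $[-1,d+2]$ within $1/(200(d+2)^2)$, and they agree with $\chi(\cdot-l)$ at $0$ and $1$. Put
$$
\Gamma^1(u,t)=u+t-\sum_lr_l(\tau(u))P_l(u+t).
$$
The $r_l$ and their slopes are bounded by $d+1$ in absolute value. By (3.1), the difference $\Gamma^1-\Gamma^0$ and its one-sided derivatives in $u$ are bounded by $0.01$ in absolute value for $|u-\bar u(t)|\le0.3$. Also, $\Gamma^1([F],0)=0$.

Expand the last sum in powers of $t$, and let $\alpha_k$ be the linear interpolant of its $k$th coefficient on the grid. The grid values have a common denominator and are computable in polynomial time. They vanish for $u\le-100(T+2)$.

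Then $\Gamma(\cdot,t)$ is the linear interpolant of $\Gamma^1(\cdot,t)$. Since the derivatives of $\Gamma^1$ in the range above lie in $[0.98,1.02]$, part (b) follows.

For (c), recall that $[F]$ has relative position $\frac13$ in its cell. The zero of the interpolant therefore has relative position between $0.98/3.02$ and $1.02/2.98$, and is safe. ∎

It remains to produce the products $\alpha_k(u)t^k$. A circuit cannot multiply, but the smoothing of its gates of level zero supplies these products.

**Proposition 3.3.** *From $F$ one can compute in polynomial time a circuit and numbers $\delta,\mu_1$ for which the hypotheses of Proposition 2.3 hold with $|u(0)-[F]|\le0.01$.*

*Proof.* We choose parameters $\eta,\zeta,\mu_1,\delta$ in this order.

*Step 1: the dependence on $\mu$.* For $j=1,\dots,D+1$, let
$$
\phi_j(\mu)=\frac{j}{\sqrt{j^2+\mu^2}} .
$$
The Taylor coefficient of $\mu^{2k}$ in $\phi_j$ is $\binom{-1/2}{k}j^{-2k}$. For $0\le k\le D$, these coefficients form a Vandermonde matrix up to nonzero factors. We can therefore compute rational $c_{kj}$ with
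$$
\sum_jc_{kj}\phi_j(\mu)=\mu^{2k}+O(\mu^{2D+2})\qquad(0\le k\le D,\ \ 0\le\mu\le\tfrac12). \tag{3.2}
$$
For small $\eta>0$, define
$$
t(\mu)=\frac4\eta\Big(1+\sqrt{1+\mu^2}-\sqrt{4+\mu^2}\Big),\qquad \beta_j=\sum_k\eta^{-k}c_{kj}\alpha_k,
$$
$$
\widehat C_\mu(u)=u+t(\mu)-\sum_j\beta_j(u)\phi_j(\mu),\qquad u_\mu=\bar u(t(\mu)).
$$
The function $t$ increases from $0$ and is bounded by $4/\eta$.

If $\mu^2\le\eta(t_0+2)$, then $t(\mu)=\mu^2/\eta+O(\eta)$, and (3.2) gives
$$
\eta^{-k}\sum_jc_{kj}\phi_j(\mu)=t(\mu)^k+O(\eta).
$$
The $\alpha_k$ and their slopes are bounded on $(-\infty,d+2]$ independently of $\eta$. So $\widehat C_\mu-\Gamma(\cdot,t(\mu))$ and its slopes are $O(\eta)$ there.

For larger $\mu$, we have $t(\mu)\ge t_0+1$. All $\alpha_k$ then vanish on $[u_\mu-0.3,u_\mu+0.3]$, and so does the difference.

We fix $\eta$ so that, for every $\mu\ge0$, this difference and its slopes are at most $0.01$ in absolute value on $[u_\mu-0.3,u_\mu+0.3]$. By (3.2) at $\mu=0$, we also have $\sum_j\beta_j=\alpha_0$.

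*Step 2: the circuit.* Apply Lemma 2.4 to $\beta=(\beta_j)$ on $J=[-4/\eta-1,\,d+2]$. Add the gate $|u-\frac12|$ and the output
$$
C=u+\frac4\eta\big(1+|1|-|2|\big)-\frac1\zeta\sum_j[\zeta\beta_j,\,j]. \tag{3.3}
$$
All added gates have level zero. In particular, $|1|$ and $|2|$ are gates with constant arguments.

For $\theta=0$, Lemma 2.2(a) shows that the smoothed value of the middle term is exactly $t(\mu)$. If $b$ is the smoothed value of $\beta_j$, then that of $\zeta^{-1}[\zeta\beta_j,j]$ is
$$
\psi_j(b)=\frac{\sqrt{(j+\zeta b)^2+\mu^2}-\sqrt{(j-\zeta b)^2+\mu^2}}{2\zeta}.
$$
The second derivative of $\sqrt{\ell^2+\mu^2}$ in $\ell$ is at most $1/|\ell|$. Hence, uniformly in $\mu$,
$$
\psi_j(0)=0,\qquad|\psi_j'(b)-\phi_j(\mu)|\le2\zeta|b|\quad\text{if }\zeta|b|\le\tfrac12 . \tag{3.4}
$$
Let $L\ge1$ be such that $L-1$ bounds all $|\beta_j|$ and their absolute slopes on $J$. Fix $\zeta=1/(200(D+1)L^2)$. The circuit is now complete, and its exact output on $J$ is
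$$
C_0(u)=u-\sum_j\beta_j(u)=\Gamma(u,0).
$$

*Step 3: large $\mu$.* Apply Lemma 2.2(d), with the constant signal $h=j$, to the brackets in (3.3). Together with Lemma 2.2(c), this gives
$$
(C_\mu^\theta)'=1+O(\delta+1/\mu)\quad\text{on }\mathbb R .
$$
Choose $\mu_1$, independently of $\delta$, so that this is at least $\frac12$ for all $\mu\ge\mu_1$ and all sufficiently small $\delta$. This proves condition (iii). For $\mu\ge\mu_1$, let $u(\mu)$ be the unique zero of $C_\mu$.

*Step 4: the range $0\le\mu\le\mu_1$.* Let $I_\mu=[u_\mu-\frac14,u_\mu+\frac14]$. By Lemma 2.4(a) and (3.4), for $\mu>0$ the function $C_\mu$ is within $0.01+O(\delta)$ of $\widehat C_\mu$ on $I_\mu$. Its derivative is within the same distance of a convex combination of slopes of $\widehat C_\mu$ on cells contained in $[u_\mu-0.3,u_\mu+0.3]$.

By Step 1 and Lemma 3.2(b), a sufficiently small $\delta$ therefore gives
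$$
|C_\mu(u_\mu)|\le0.1,\qquad C_\mu'\ge0.9\quad\text{on }I_\mu .
$$
The same bounds hold for $C_0=\Gamma(\cdot,0)$, with one-sided derivatives. So $C_\mu$ has exactly one zero $u(\mu)$ in $I_\mu$.

The function $C_\mu(u)$ is jointly continuous, including at $\mu=0$ by Lemma 2.2(b). Hence $u(\mu)$ is continuous. At $\mu_1$ it agrees with the zero from Step 3.

By Lemma 3.2(c), $u(0)$ is safe and within $0.01$ of $[F]$. Lemma 2.4(b) shows that the interpolation gates have nonzero exact arguments there. The remaining arguments are $u(0)-\frac12$, $1$, $2$, and $\zeta\beta_j\pm j$, which are also nonzero. This proves (i) and (ii). ∎

### 3.3. PSPACE-completeness.

**Theorem 3.4.** *Given an instance of (P) that is promised to be regular, it is PSPACE-complete to decide whether the limit of its central path has $x_1(0)>0$. Hardness holds for instances with all of the following properties:*

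- *(a) the objective function is linear;*
- *(b) the only coupled constraint is $x_1-x_2=y_1-y_2$;*
- *(c) $x(\mu)$ is a global solution of $(P_\mu)$ for every $\mu>0$;*
- *(d) the limit is a non-degenerate stationary point, and $x(0)$ is a global solution of (P).*

*Proof.* Propositions 2.3 and 3.3 construct such an instance from $F$ in polynomial time. It has $x_1(0)>0$ exactly when $u(0)>\frac12$, that is, exactly when $F$ is true.

For membership, let $\Sigma$ be the semialgebraic set of all pairs $(v,\mu)$ that solve (1.1). The graph of the curve in Definition 1.1 is closed in $\Sigma$, and it is open in $\Sigma$ by the implicit function theorem. It is thus the only connected component that meets $\Sigma_1=\Sigma\cap\{\mu=\mu_1\}$. We must decide whether it also meets $\Sigma_0=\Sigma\cap\{\mu=0,\ x_1>0\}$.

Let $E$ be the ambient space of $\Sigma$. The answer is positive exactly when $(0,1)$ and $(0,-1)$ lie in the same component of
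$$
(\Sigma\times\{0\})\cup(\Sigma_1\times[0,1])\cup(\Sigma_0\times[-1,0])\cup(E\times\{-1,1\}).
$$
By Canny's theorem [8], it can be decided in polynomial space whether two points of a semialgebraic set lie in the same component. ∎

The theorem also applies to ordinary barrier methods for minimization.

**Corollary 3.5.** *Consider quadratic programs whose objective function is a linear function plus one product of two linear functions. Deciding whether a given coordinate of the limit of the logarithmic barrier trajectory is positive is PSPACE-hard, even when the trajectory is regular in the sense of Definition 1.1. In particular, this holds for quadratic programs with one negative eigenvalue.*

*Proof.* Take an instance from Theorem 3.4, with $f=c_x^\top x+c_y^\top y$, and dualize its inner problem as in [9, Subsection 2.1]:
$$
\min_{x,\lambda_I,s_I}\ c_x^\top x+\lambda_I^\top(A_Ix-b_I)\quad\text{s.t.}\quad x\in X,\quad c_y+B_I^\top\lambda_I+s_I=0,\quad s_I\ge0.
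$$
The only nonlinear term is the product of $x_1-x_2$ with one component of $\lambda_I$. Put logarithmic barriers on $x$ and $s_I$, and call the multiplier of the last equation $y$. The primal-dual barrier system is then exactly (1.1). ∎

## 4. An exponential lower bound on the number of iterations.

Theorem 3.4 concerns the exact path. We now consider methods that may move far away from it.

Put $N=n+m$. A point $v$ is *feasible* if it satisfies the linear equations in (1.1) and $z,s\ge0$. Its duality measure is $\mu=z^\top s/N$. For an integer $\Theta\ge1$, let $\mathcal N_\Theta$ be the set of feasible points with
$$
\max_iz_is_i\le\Theta\min_iz_is_i .
$$
A polygonal curve of feasible points is *descending* if $\mu$ never exceeds twice any of its earlier values.

**Theorem 4.1.** *Fix $\Theta$. For every sufficiently large $k$, there is a linear instance of (P) with one coupled constraint, $N=(6\Theta+2)(16k+2)$ variables, and entries of $O(k)$ bits, with the following properties.*

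- *(a) The system (1.1) has exactly one solution for each $\mu>0$.*
- *(b) Every descending polygonal curve in $\mathcal N_\Theta$ that starts with $\mu\ge1$ and ends with $\mu\le2^{-N}$ has at least $2^{k-4}$ segments.*
- *(c) If the curve starts instead at the solution of (1.1) with $\mu=16^{-k}$, the same bound holds without the restriction to $\mathcal N_\Theta$.*

*Proof.* Put $d=8k$, $\gamma=16^{-k}$, and $m=2d+2$. For $u\ge0$, let $\Pi(u)$ now be the set of $a=(a_0,\dots,a_d)$ satisfying the $m$ inequalities
$$
a_j\ge\pm(2a_{j-1}-1)\quad(1\le j\le d),\qquad a_d\le1,\qquad a_0\ge1-u.
$$
They imply $0\le a_j\le1$ for all $j$. With $q_j=a_j^2-(2a_{j-1}-1)^2\ge0$, define
$$
K(a)=a_0+\sum_{j=1}^d4^{-j}(a_j-1)=a_0^2+\sum_{j=1}^d4^{-j}q_j+4^{-d}a_d(1-a_d). \tag{4.1}
$$
The second equality follows by telescoping.

Let $V(u)=\min_{\Pi(u)}K$ and $H(u)=\max\{0,1-u\}^2$. Taking $a_0=\max\{0,1-u\}$ and all $q_j=0$ shows that
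$$
H(u)\le V(u)\le H(u)+4^{-d},\qquad V(0)=1. \tag{4.2}
$$

With $t\in\mathbb R^{6\Theta m}$ and $u=\frac12+\sum_it_i$, the instance is
$$
\min_{t\ge0,\ \tilde a\in\Pi(u)}\ \ \max_{a\in\Pi(u)}\quad \gamma u+K(\tilde a)-K(a).
$$
Only the slack equation of $a_0\ge1-u$ is coupled.

At a feasible point, let $\nu$ and $\tilde\nu$ be the multipliers of $a_0\ge1-u$ and $\tilde a_0\ge1-u$. The gradient equations say that the multipliers of each copy are dual feasible for $\min_{\Pi(u)}K$, and that every constraint $t_i\ge0$ has the multiplier
$$
s_t=\gamma+\nu-\tilde\nu. \tag{4.3}
$$
Weak duality gives
$$
V(u')\ge K(a)-y^\top s_I-\nu(u'-u)\qquad\text{for all }u'\ge0. \tag{4.4}
$$
The analogous inequality holds for the outer copy.

At a solution of (1.1) with $\mu>0$, the vectors $a$ and $\tilde a$ minimize the same strictly convex barrier function. Thus $a=\tilde a$ and $\nu=\tilde\nu$, so that $t_i=\mu/\gamma$. Conversely, these conditions define a solution. This proves (a).

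*Step 1: the start of the curve.* Consider a point of $\mathcal N_\Theta$ with $u\le2$, and put $\pi=\max_iz_is_i$. Then $\sum_it_i\le\frac32$ and $s_t\sum_it_i\ge6m\pi$. By (4.3),
$$
4m\pi\le\gamma+\nu. \tag{4.5}
$$
Taking $u'=0$ in (4.4) gives $\nu\le2(1+m\pi)$, and hence $\pi<1$. So every point of $\mathcal N_\Theta$ with $\mu\ge1$ has $u>2$.

If $u=2$, the slack belonging to $\nu$ is at least one. Then $\nu\le\pi$, and (4.5) gives $\mu\le\pi\le\gamma$.

*Step 2: the end of the curve.* At the end, $z^\top s\le N2^{-N}\le4^{-d}$. Use (4.2) and (4.4) with $u'=u\pm2^{-d}$. Since $H'$ is $2$-Lipschitz, we obtain
$$
|\nu+H'(u)|\le3\cdot2^{-d},
$$
and the same bound holds for $\tilde\nu$. As $2^{-d}=\gamma^2$, equation (4.3) gives $s_t\ge\gamma/2$. Hence $\sum_it_i\le2\cdot4^{-d}/\gamma\le\frac14$. Thus the curve ends with $u\le\frac34$ and $a_0\ge\frac14$.

*Step 3: counting segments.* In case (b), Steps 1 and 2 show that the curve passes through a point with $u=2$ and $\mu\le\gamma$. In case (c), its starting point has $u\ge2$ and $\mu=\gamma$. From this point on, $\mu\le2\gamma$. By (4.1), (4.2), and (4.4) with $u'=u$,
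$$
\big(a_0^2-H(u)\big)+\sum_j4^{-j}q_j\le3N\gamma,
$$
where all terms on the left are nonnegative.

For large $k$, this part of the curve therefore starts with $a_0\le\frac18$. Along it,
$$
0\le a_j-|2a_{j-1}-1|\le\sqrt{q_j}\le2^j\sqrt{3N\gamma}.
$$
Let $S_k$ be the $k$-fold iterate of $a\mapsto|2a-1|$. Propagating the errors gives, for large $k$,
$$
|a_k-S_k(a_0)|\le k2^k\sqrt{3N\gamma}=k2^{-k}\sqrt{3N}\le\tfrac14 .
$$

The function $S_k$ alternates between $1$ and $0$ at the multiples of $2^{-k}$. Consider the first times at which $a_0$ reaches each of the $2^{k-3}+1$ such multiples in $[\frac18,\frac14]$. At these times, $a_k$ is alternately at least $\frac34$ and at most $\frac14$. Since $a_k$ is monotone along a segment, no segment contains three consecutive such times. There are thus at least $2^{k-4}$ segments. ∎

**Corollary 4.2.** *Run the method of [9] with its neighborhood for the coupled case, in which $\underline\gamma\mu\le z_is_i\le\bar\gamma\mu$, and let $\Theta\ge\bar\gamma/\underline\gamma$. On the instances of Theorem 4.1, from every feasible starting point in this neighborhood with $\mu\ge1$, it needs $2^{\Omega(N)}$ iterations to reach $\mu\le2^{-N}$.*

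*Proof.* The iterates remain feasible. Consider a step of length $\alpha\le1$ with centering parameter $\sigma\in[0,1)$. Write $\pi(\cdot)$ for the vector $z\circ s$ along the step. The Newton equations give
$$
\pi(\alpha)=(1-\alpha)\pi(0)+\alpha\sigma\mu(0) e+\alpha^2\Delta z\circ\Delta s.
$$
Hence, for $0\le\vartheta\le1$,
$$
\pi(\vartheta\alpha)=\vartheta^2\pi(\alpha)+(1-\vartheta)(1+\vartheta-\vartheta\alpha)\pi(0)+\vartheta(1-\vartheta)\alpha\sigma\mu(0)e .
$$
The coefficients are nonnegative, and the condition defining $\mathcal N_\Theta$ describes a convex cone of vectors $\pi$. So the whole segment lies in $\mathcal N_\Theta$.

The method ensures $\mu(\alpha)\le\mu(0)$, so the same identity gives $\mu(\vartheta\alpha)\ge\frac34\mu(\alpha)$. Moreover, $\mu$ is quadratic along the step with negative initial slope, so it has no interior local maximum. Thus $\mu$ never exceeds $\frac43$ times an earlier value, and Theorem 4.1(b) applies. ∎

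## 5. Conclusions.

The polynomial theory of [9] for decoupled problems does not extend to a single coupled constraint, even for linear objective functions. The central path can then perform an arbitrary polynomial space computation while remaining regular and globally optimal for the barrier problems. Following it in a wide neighborhood can take exponentially many steps. Since stationary points of these problems are computable in polynomial time, both obstacles are caused by the path and not by the search problem.

Our instances have unbounded outer feasible sets and coefficients of exponentially different magnitudes, though of polynomial bit size. Theorem 3.4 does not assert that a method using a wide neighborhood must converge to the limit of the exact path, and Corollary 4.2 is proved for feasible starting points. We do not know whether the two theorems hold for the network attack problems tested in [9].

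## Appendix A. Proof of Lemma 2.4.

Let $U=100u+\frac13+U_0$. Choose the integers $U_0$ and $b$ so that $U\in[2,2^b-2]$ on $J$, with $b$ polynomially bounded. The grid points are then the integer values of $U$. Let $\beta^{(i)}$ be the value of $\beta$ at $U=i$.

Gates constructed later receive lower positive levels, except that the two gates of a bracket share a level.

*Two decoders.* For each parity $\pi\in\{0,1\}$ we construct a decoder. Call it *valid* if $|U-i|\le\frac78$ for some integer $i\equiv\pi\pmod2$.

Start with $r=U-\pi$. For $k=b-1,\dots,1$, form
$$
\epsilon_k=[1,\,16(r-2^k+1)]
$$
and replace $r$ by $r-2^{k-1}(1+\epsilon_k)$. In a valid decoder, the exact value of $r$ always has distance at least $\frac18$ from the odd integers. So the $\epsilon_k\in\{-1,1\}$ encode the binary digits of $i-\pi$, and finally $r=U-i$.

On inputs $\epsilon,\epsilon'\in\{-1,1\}$, the bracket $[1,2(1-\epsilon-\epsilon')]$ computes NAND. We can therefore simulate a Boolean circuit of polynomial size that computes the digits of
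$$
\beta^{(i)},\qquad w_1=\tfrac12\big(\beta^{(i+1)}-\beta^{(i-1)}\big),\qquad w_2=\tfrac12\big(\beta^{(i+1)}-2\beta^{(i)}+\beta^{(i-1)}\big).
$$
Because of the common denominator, each entry of these vectors is a fixed affine function of its digits.

Add a single gate $|r|$, shared by all components. The product of a digit $\epsilon$ with $g\in\{r,|r|\}$ is $[2\epsilon,g]$. This yields a vector of signals $B^\pi$ whose exact value, when the decoder is valid, is
$$
\beta^{(i)}+w_1r+w_2|r|=\beta(u).
$$

In a valid decoder, every gate except $|r|$ has an exact argument of absolute value at least one. For $\mu=O(1)$, Lemma 2.2(a),(b) shows that the factors $\xi_j$ of these gates are within $O(\delta)$ of the signs of their exact arguments. By Lemma 2.2(c), the smoothed vector satisfies
$$
\frac{dB^\pi}{dU}=w_1+\xi w_2+O(\delta), \tag{A.1}
$$
where $\xi\in[-1,1]$ belongs to the gate $|r|$. The main term is a convex combination of the two adjacent slope vectors $w_1\pm w_2$. If $|U-i|\ge\frac14$, then $\xi=\operatorname{sgn}(U-i)+O(\delta)$, so (A.1) is within $O(\delta)$ of the slope on the current cell.

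*Switching between the decoders.* Start with $g=U$, and replace $g$ by $2^k-|g-2^k|$ for $k=b-1,\dots,0$. The resulting exact value is $g=\operatorname{dist}(U,2\mathbb Z)$. The arguments used here can vanish only when $U$ is an integer.

Put $\Delta=\frac12(B^1-B^0)$. Compute a number $M$ such that $M/4\ge1+\|\Delta\|_\infty$ for the exact values on $J$. The required vector is
$$
B=\tfrac12(B^0+B^1)+\big[M(g-\tfrac12),\,\Delta\big],
$$
with one bracket for each component. There are three cases, according to the exact value of $g$.

- If $g\le\frac14$, decoder $0$ is valid. Both exact arguments of each final bracket are at most $-1$. Hence $B=B^0$ for the exact values, and $B'=(B^0)'+O(\delta)$ for the smoothed values.
- If $g\ge\frac34$, the same reasoning applies to decoder $1$, with arguments at least $1$.
- If $\frac14<g<\frac34$, both decoders are valid, and the exact value of $\Delta$ is zero. By (A.1), the smoothed value satisfies $\Delta'=O(\delta)$. For a final bracket of level $k$, Lemma 2.2(b) gives $\Delta=O(\mu\delta^{k+1})$. By Lemma 2.2(d), the derivative of this bracket is $O(\delta)$.

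In all cases, the exact value of $B$ is $\beta(u)$, and (A.1) gives the assertion about its smoothed derivative. The assertion about its smoothed value follows from Lemma 2.2(b). This proves part (a).

At a safe point, both decoders are valid, $U$ is not an integer, $g\ne\frac12$, and $\Delta=0$. So no argument has exact value zero, which proves part (b). ∎
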